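\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title[Learning DNN approximations of composite functions]{Learning deep neural network approximations of composite functions without the curse of dimensionality}
\author{Claude}
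\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riekert showed that ReLU networks of polynomial size approximate long compositions of parallelized Lipschitz functions, maxima, and products. We ask whether such networks can be found when the target function is a black box, and we show that they can. A deterministic polynomial-time algorithm, which knows neither the component functions nor how they are nested, reaches any prescribed uniform accuracy from point evaluations and polynomially many counterexamples. Consequently, these functions can be learned with point evaluations under every input distribution. No smoothness, genericity, or bound on the depth is assumed. Under standard cryptographic assumptions the conclusion fails if running maxima are allowed in every layer, and it also fails if the compositional structure is replaced by approximability in a low-rank tree tensor format.
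\end{abstract}

\maketitle

\section{Introduction}

Compositional structure is one of the main explanations for the success of deep neural networks (DNNs) in high dimensions. Riekert~\cite{Riekert} identified a large class of composite functions which DNNs approximate with a number of parameters that is polynomial in the dimension and in the reciprocal of the accuracy. His networks are assembled from approximations of the individual layers of the target. If only the composite function can be evaluated, this construction is not available. The intermediate values are hidden, they are not determined by the target, and there are exponentially many ways in which the components may be nested.

This article asks whether the networks can nevertheless be \emph{computed} without the curse of dimensionality. The answer is affirmative for both classes of~\cite{Riekert}, in the worst case over the target and over the input distribution. The reason is a feature of these classes which plays no role in the approximation theorems: the components act on consecutive variables, and running maxima and products pass information in one direction only. As a result, suitable intervals of variables influence the target only through boundedly many real numbers. We show that this can be exploited without ever identifying these numbers.

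\subsection{Literature overview}
Approximation results for composite functions can be found in \cite{BCGJK,CJR,NL,Poggio,Riekert}, and statistical rates for empirical risk minimizers in \cite{NL,SH}. These results do not provide a polynomial-time algorithm. In general, approximability by DNNs does not even imply that few point evaluations suffice~\cite{GV}, and DNNs of polynomial size are cryptographically hard to learn from point evaluations~\cite{CGKM}.

Algorithms with guarantees are known under additional assumptions. For Gaussian inputs, Chen et al.~\cite{CKM} learn ReLU networks in time exponential in the network size, and Tabanelli et al.~\cite{TDPK} analyze spectral methods for hierarchical targets built from Hermite features.

Bachmayr et al.~\cite{BNS} showed that tree-structured compositions are close to tree tensor networks of polynomial rank. Such networks can be fitted to point evaluations by cross approximation~\cite{BGK,OT} or, for product measures, by principal component analysis~\cite{Nouy}. We show in Theorem~\ref{thm:hard} that rank bounds of this type cannot by themselves give a result for all input distributions.

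The closest algorithms come from exact learning. Angluin~\cite{Angluin} learns finite automata from evaluations and counterexamples, and Sakakibara~\cite{Sakakibara} learns tree automata when the inputs are presented together with their tree structure. Boolean and arithmetic read-once formulas are treated in \cite{AHK,BHH1,BHH2}, by methods which rely on exact discrete or algebraic identities. We use Angluin's tables of representatives and tests, and we process counterexamples in the manner of Rivest \& Schapire~\cite{RS}. Comparing the rows of such tables up to a tolerance also appears in Weiss et al.~\cite{WGY}. What we add is a worst-case analysis in terms of covering numbers, a search for the unknown tree, and the covering estimates for composite functions. We are not aware of an earlier distribution-free polynomial-time guarantee for long compositions of general Lipschitz functions, even if the tree is known.

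\subsection{Notation}\label{sec:notation}
We write $[n]=\{1,\dots,n\}$ and $\clip(t)=\min\{\max\{t,0\},1\}$. Lipschitz constants refer to the maximum norm unless another norm is named. A \emph{box} is a product of compact intervals.

As in~\cite{Riekert}, a DNN $\Phi$ is a sequence of affine maps $\R^{\ell_{i-1}}\to\R^{\ell_i}$. Its realization $\cR(\Phi)$ is their composition, with the componentwise ReLU function $t\mapsto\max\{t,0\}$ inserted between consecutive maps. Its number of parameters is $\cP(\Phi)=\sum_i\ell_i(\ell_{i-1}+1)$.

A \emph{parallelization} is a map which cuts its argument into consecutive nonempty blocks and applies a real-valued function to each block. The \emph{running maximum} and the \emph{running product} are the maps
\[
x\mapsto\bigl(\max\nolimits_{i\le j}x_i\bigr)_{j\in[d]}
\qquad\text{and}\qquad
x\mapsto\bigl(\textstyle\prod_{i\le j}x_i\bigr)_{j\in[d]}
\]
on $\R^d$, denoted by $\mathfrak m_d$ and $\mathfrak p_d$ in~\cite{Riekert}. Throughout, $c\ge2$, $k\ge0$, $n\ge1$, and $B\ge2$ are integers.

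\begin{definition}\label{def:class}
The class $\cC_{c,k}(n,B)$ consists of the components $f\colon[0,1]^n\to\R$ of all compositions $g_L\circ\dots\circ g_1$, of arbitrary length $L$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $g_i\colon Q_i\to Q_{i+1}$, where $Q_1=[0,1]^n$ and each $Q_i\subseteq\R^{d_i}$ is a box with sides of length at most $B$.
\item For all $i\le j$ the map $g_j\circ\dots\circ g_i$ is $B$-Lipschitz.
\item Each $g_i$ is a parallelization in which every block function has at most $c$ variables, or is a maximum, or is a product of variables ranging in $[-1,1]$. For $i>L-k$ the map $g_i$ may instead be a running maximum or, if $Q_i\subseteq[-1,1]^{d_i}$, a running product.
\end{enumerate}
\end{definition}

This covers the components of all functions in \cite[Theorems~1.1 and~1.2]{Riekert}, once we prepend the affine map from $[0,1]^n$ onto their domain. In those theorems all dimensions are at most $cd^c$ and all side lengths are at most $2cd^c$. In Theorem~1.1 of~\cite{Riekert} every layer is $1$-Lipschitz for the $\ell_1$-norm, so we may take $k=0$ and $B=2c^2d^{2c}$. In Theorem~1.2 of~\cite{Riekert} there are $k$ layers, each $c^2d^c$-Lipschitz, so we may take $B=2cd^c(c^2d^c)^k$. In both cases $B$ is polynomial in $d$. Vector-valued targets are handled one component at a time.

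An \emph{interval} of $[n]$ is a nonempty set $I$ of consecutive indices. For a set $X$ we write the points of $X^n$ as $(u,w)$ with $u\in X^I$ and $w\in X^{[n]\setminus I}$, and we call $w$ a \emph{context} for $I$. For $I=[n]$ there is one context, the empty one. A \emph{$c$-tree} is a rooted tree of intervals with root $[n]$, whose leaves are the singletons, and in which every other node is the disjoint union of its children, of which it has between $2$ and $c$. It has at most $2n-1$ nodes. The \emph{rank at $I$} of a function $g$ on $X^n$ is the least $R$ for which one can write $g(u,w)=\sum_{j=1}^Ra_j(u)b_j(w)$.

An \emph{oracle of precision $\zeta$} for $f$ is any function $G$ with $\sup|G-f|\le\zeta$. An \emph{$\eps$-counterexample} to a DNN $\Phi$ is a point $x\in[0,1]^n$ with $|\cR(\Phi)(x)-f(x)|>\eps$. Running time is the number of arithmetic operations and comparisons. For rational data our algorithms are also polynomial in the bit model.

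\subsection{Main results}
In our first result the algorithm evaluates an oracle at points of its choice and proposes a DNN. It may then be handed an arbitrary $\eps$-counterexample, upon which it makes further evaluations and a new proposal, and so on.

\begin{theorem}\label{thm:online}
Let $c\ge2$, $k\ge0$, and $s=(c-1)k+1$. There exist $K\in\N$ and a deterministic algorithm with the following property. Let $n\ge1$, $B\ge2$, $\eps\in(0,1]$, $f\in\cC_{c,k}(n,B)$, and put
\[
\lambda=\log_2(nB/\eps),\qquad \Lambda=(nB^3\lambda/\eps)^s .
\]
Given $n$, $B$, $\eps$, and an oracle of precision $\eps/(Kn\lambda)$ for $f$, and however the $\eps$-counterexamples are chosen, the algorithm
\begin{enumerate}[label=(\roman*)]
\item receives at most $Kn^2\Lambda$ counterexamples,
\item evaluates the oracle at most $Kn^3\Lambda^{c+1}$ times,
\item proposes only DNNs $\Phi$ with $\cP(\Phi)\le Kn^4\Lambda^{c/2}\log\Lambda$, and
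\item has total running time at most $K(n\Lambda)^K$.
\end{enumerate}
In particular, if a counterexample is supplied whenever one exists, then the last proposal satisfies $\sup_{x\in[0,1]^n}|\cR(\Phi)(x)-f(x)|\le\eps$.
\end{theorem}

For $k=0$, which covers the long compositions of \cite[Theorem~1.1]{Riekert}, these bounds amount to
\[
\eps^{-1}\text{ counterexamples},\qquad
\eps^{-(c+1)}\text{ evaluations},\qquad
\eps^{-c/2}\text{ parameters},
\]
up to logarithms and polynomial factors in $n$ and $B$. The first exponent does not depend on $c$, and the second is already smaller than the exponent $2c$ in the parameter bound of~\cite{Riekert}. The second exponent is within $1$ of the best possible one, and the third is optimal. Counterexamples cannot be dispensed with if the error is measured uniformly. Remark~\ref{rem:limits} justifies these three statements.

\begin{example}
Combine $x_1,\dots,x_n$, in this order and with an unknown bracketing, by $n-1$ unknown operations $[0,1]^2\to[0,1]$ which are $1$-Lipschitz for the $\ell_1$-norm. For $n\ge2$ the result lies in $\cC_{2,0}(n,n)$. Up to rescaling, the power towers of \cite[Example~1.1]{Riekert} are of this form. The operations need not be smooth or monotone, and they may be constant on large sets.
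\end{example}

\begin{example}
Let $\psi_i\colon[0,1]\to[-1,1]$ and $\varphi_j\colon[-1,1]\to[-1,1]$ be unknown functions with Lipschitz constants polynomial in $n$. Then $x\mapsto\max_{j\in[n]}\varphi_j\bigl(\prod_{i\le j}\psi_i(x_i)\bigr)$ lies in $\cC_{2,3}(n,B)$ with $B$ polynomial in $n$.
\end{example}

If the error is measured with respect to a probability measure, random points can take the place of the counterexamples. The measure is arbitrary and unknown. In particular, the coordinates may be dependent.

\begin{theorem}\label{thm:pac}
In the setting of Theorem~\ref{thm:online}, with $K$ sufficiently large, there is an algorithm which needs no counterexamples and has the following property. Let $\eta,\gamma\in(0,\frac12]$ and let $\mu$ be a Borel probability measure on $[0,1]^n$. The algorithm draws at most $Kn^2\Lambda\eta^{-1}\log(n\Lambda/\gamma)$ independent points from $\mu$ and evaluates the oracle at these and at most $Kn^3\Lambda^{c+1}$ further points. In time polynomial in $n$, $\Lambda$, $\eta^{-1}$, and $\log\gamma^{-1}$ it returns a DNN $\Phi$ with $\cP(\Phi)\le Kn^4\Lambda^{c/2}\log\Lambda$ which, with probability at least $1-\gamma$, satisfies for all $p\in[1,\infty)$ that
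\[
\mu\bigl(|\cR(\Phi)-f|>\eps\bigr)\le\eta
\qquad\text{and}\qquad
\|\cR(\Phi)-f\|_{L^p(\mu)}\le\eps+(B+1)\eta^{1/p}.
\]
\end{theorem}

Our last result shows that two natural extensions of Theorem~\ref{thm:pac} are false under standard assumptions, which we recall in Subsection~\ref{sec:hard}. Consider classes $\mathcal F_m$, $m\in\N$, of functions on $[0,1]^{n(m)}$ which are rational at rational points, with $n(m)$ polynomially bounded. We call them \emph{efficiently learnable} if a randomized algorithm does the following in bit time polynomial in $m$. For every $f\in\mathcal F_m$ and every distribution $\mu$ on the vertices of the cube, given samples from $\mu$ and exact evaluations of $f$, it returns a function $H$, evaluable in polynomial time, which with probability at least $\frac34$ satisfies $\mu(|H-f|>\frac14)\le\frac14$.

\begin{theorem}\label{thm:hard}
\begin{enumerate}[label=(\roman*)]
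\item If pseudorandom functions exist, then there are classes which are not efficiently learnable and whose members satisfy Definition~\ref{def:class} with $c=2$, polynomially bounded $B$ and $L$, and $1$-Lipschitz layers, except that running maxima may occur in any layer. Every member is the realization of a DNN of polynomial size.
\item If pseudorandom functions of logarithmic depth exist, then there are $K\in\N$, $2$-trees $T_m$, and classes $\mathcal F_m$ of $1$-Lipschitz functions which are not efficiently learnable, although for every $\delta\in(0,1]$ every $f\in\mathcal F_m$ is uniformly within $\delta$ of a function of rank at most $Kn(m)\delta^{-3}$ at all nodes of $T_m$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:abstract} introduces a nonlinear substitute for the rank, the state number, and gives a learning algorithm for all Lipschitz functions whose state number is small. Section~\ref{sec:specific} bounds the state number of composite functions, constructs the hard classes, and derives the three theorems.

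\section{Learning functions with a small state number}\label{sec:abstract}

The goal of this section is Proposition~\ref{prop:abstract}. We first solve the learning problem on a finite grid, with automata as approximations, and then convert the automata into DNNs.

\subsection{State numbers}
The following definition is a metric version of the Myhill--Nerode equivalence from automata theory.

\begin{definition}
Let $X$ be a set, $G\colon X^n\to\R$, and $\delta\ge0$. For an interval $I$ and $u,u'\in X^I$ let
\[
\rho_I(u,u')=\sup\nolimits_w|G(u,w)-G(u',w)|,
\]
where $w$ ranges over all contexts. We call $I$ \emph{$(N,\delta)$-compressible} if $X^I$ can be partitioned into at most $N$ sets of $\rho_I$-diameter at most $\delta$. The \emph{state number} $\St_c(G,\delta)\in\N\cup\{\infty\}$ is the infimum of all $N$ for which some $c$-tree consists of $(N,\delta)$-compressible intervals.
\end{definition}

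An algorithm cannot compute $\rho_I$, since there are exponentially many contexts. Instead it will collect contexts, adding one only if it clearly separates two points which all earlier contexts fail to separate. The next lemma shows that only linearly many are collected. Its proof adapts the girth argument for greedy spanners from~\cite{ADDJS}.

\begin{lemma}\label{lem:girth}
Let $N,h\in\N$ satisfy $N\le2^h$, let $Y$ be partitioned into at most $N$ cells, and let $\varphi_1,\dots,\varphi_M\colon Y\to\R$ vary by at most $\delta$ on each cell. Assume that $v_t,u_t\in Y$, $t\in[M]$, satisfy
\[
|\varphi_t(v_t)-\varphi_t(u_t)|>4h\delta
\qquad\text{and}\qquad
|\varphi_r(v_t)-\varphi_r(u_t)|\le\delta\quad\text{for all }r<t .
\]
Then $M\le2N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:girth}]
Consider the multigraph on the cells in which edge $t$ joins the cells of $v_t$ and $u_t$. Suppose it has a cycle of length $\ell\le2h$, where loops and double edges count as cycles. Let $t$ be the smallest edge index on the cycle. Going around the cycle the other way, we pass from $v_t$ to $u_t$ by $\ell$ moves within cells and $\ell-1$ moves between $v_{t'}$ and $u_{t'}$ with $t'>t$. Each move changes $\varphi_t$ by at most $\delta$. Hence $|\varphi_t(v_t)-\varphi_t(u_t)|\le(2\ell-1)\delta\le4h\delta$, a contradiction. So the graph is simple and has no cycle of length at most $2h$.

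If $M>2N$, repeatedly deleting vertices of degree at most $2$ leaves a nonempty subgraph of minimum degree at least $3$. From any of its vertices there start at least $3\cdot2^{h-1}>N$ non-backtracking walks of length $h$. Two of them have the same endpoint, and their union contains a cycle of length at most $2h$. This is again a contradiction.
\end{proof}

\subsection{Learning on a finite grid}
Let $X$ be finite. An \emph{automaton with $N$ states} consists of a $c$-tree, sets $U_I\subseteq X^I$ with $|U_I|\le N$ and maps $\tau_I\colon V_I\to U_I$ for its nodes $I$, and a map $\omega\colon U_{[n]}\to\R$. Here $V_I=X^I$ if $I$ is a leaf, and otherwise $V_I\subseteq X^I$ is the product of the sets $U_J$ over the children $J$ of $I$.

For $x\in X^n$ we define recursively $u_I(x)=\tau_I(v_I(x))$, where $v_{\{i\}}(x)=x_i$ and, for an inner node $I$, $v_I(x)$ is the concatenation of the $u_J(x)$ over its children. The automaton computes the function $H(x)=\omega(u_{[n]}(x))$.

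\begin{prop}\label{prop:grid}
Let $N,h\in\N$ satisfy $|X|\le N\le2^h$, let $\delta>0$, and let $G\colon X^n\to\R$ satisfy $\St_c(G,\delta)\le N$. There is a deterministic algorithm which, given $X,n,N,h,\delta$ and access to $G$, proposes automata $H$ with $N$ states and accepts as a counterexample any $x\in X^n$ with $|H(x)-G(x)|>8nh\delta$. It receives at most $3n^2N$ counterexamples, evaluates $G$ at most $15n^3N^{c+1}$ times, and for fixed $c$ runs in time polynomial in $n$ and $N$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
For every interval $I$ the algorithm maintains a set $U_I\subseteq X^I$ and a set $W_I$ of contexts. Both are initially empty and never shrink. We write
\[
\hat\rho_I(u,u')=\max\nolimits_{w\in W_I}|G(u,w)-G(u',w)|\le\rho_I(u,u'),
\]
with $\max\emptyset=0$. Intervals may be \emph{discarded} permanently. All values of $G$ are stored, so that no point is evaluated twice.
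\begin{enumerate}[label=\emph{Step \arabic*.},leftmargin=*]
\item Choose a $c$-tree $T$ without discarded nodes, and order its nodes so that children precede their parents.
\item For each node $I$ in this order, and each $v\in V_I$, do the following. If some $u\in U_I$ satisfies $\hat\rho_I(v,u)\le\delta$, set $\tau_I(v)=u$. Otherwise, if $|U_I|<N$, add $v$ to $U_I$ and set $\tau_I(v)=v$. In the remaining case, discard $I$ and go to Step~1.
\item Propose the resulting automaton $H$, with $\omega=G|_{U_{[n]}}$, and wait for a counterexample~$x$.
\item Find a node $I$ and a context $w$ with
\begin{equation}\label{eq:jump}
|G(v_I(x),w)-G(u_I(x),w)|>4h\delta .
\end{equation}
If $|W_I|<2N$, add $w$ to $W_I$ and go to Step~2. Otherwise discard $I$ and go to Step~1.
\end{enumerate}

We first explain how to carry out Step~4. Start from the point $x$, run through the nodes in order, and at node $I$ overwrite the coordinates in $I$ by $u_I(x)$. Immediately before this, these coordinates equal $v_I(x)$. The final point is $u_{[n]}(x)$, at which $G$ has the value $H(x)$. Thus at most $2n-1$ replacements change the value of $G$ by more than $8nh\delta$ in total, and one of them yields \eqref{eq:jump}. Finding it takes at most $2n$ evaluations.

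Next we show that an $(N,\delta)$-compressible interval $I$ is never discarded. If it were discarded in Step~2, then $U_I\cup\{v\}$ would consist of $N+1$ points with mutual $\rho_I$-distances greater than $\delta$, which is impossible. If it were discarded in Step~4, then $I$ would have been selected there $2N+1$ times. Let $(v_t,u_t,w_t)$ be the triple $(v_I(x),u_I(x),w)$ on the $t$-th occasion, and let $\varphi_t=G(\cdot,w_t)$. On that occasion $W_I=\{w_1,\dots,w_{t-1}\}$, and the preceding Step~2 has ensured that $\hat\rho_I(v_t,u_t)\le\delta$. Together with \eqref{eq:jump} this contradicts Lemma~\ref{lem:girth}. Neither argument depends on which trees were used.

Since $\St_c(G,\delta)\le N$, a tree as required in Step~1 therefore always exists. It can be found by dynamic programming. In order of increasing length, mark an interval if it has not been discarded and is either a singleton or the disjoint union of between $2$ and $c$ marked intervals.

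It remains to count. There are at most $n^2$ intervals, and each is selected in Step~4 at most $2N+1$ times. This gives at most $3n^2N$ counterexamples. Step~1 is executed at most $n^2$ times, since every repetition follows the discarding of an interval other than $[n]$. Between two executions the sets $U_I$, $V_I$, $W_I$ only grow, and they have at most $N$, $N^c$, $2N$ elements, respectively. During this period Step~2 evaluates $G$ only on the sets $(U_I\cup V_I)\times W_I$ with $I\in T$, hence at no more than $8nN^{c+1}$ points. Steps~3 and~4 need at most $N+6n^3N$ evaluations altogether. The total is at most $15n^3N^{c+1}$. Finally, each step takes polynomial time and is executed polynomially often.
\end{proof}

\begin{remark}
Both exponents of $N$ in Proposition~\ref{prop:grid} are sharp. Let $X=[N]$ and $8nh\delta<\frac12$, and let $G$ be the indicator function of the graph of an unknown map $\tau\colon X^a\to X^{n-a}$. An adversary can answer evaluations by $0$ for as long as possible, and can produce a counterexample by fixing one undetermined value of $\tau$. Each value of $\tau$ then costs one counterexample or $N^{n-a}-1$ evaluations. For $a=1$ the state number is at most $N+1$, and $N/2$ counterexamples are needed unless the number of evaluations is exponential in $n$. For $a=c$ and $n=c+1$ the state number is at most $N$, and an algorithm with at most $N^c/2$ counterexamples needs $N^c(N-1)/2$ evaluations.
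\end{remark}

\subsection{DNN realizations of automata}
Rounding to a grid is discontinuous, and we cannot allow an exceptional set because the counterexamples and the measure $\mu$ are arbitrary. We therefore take a median over several roundings, a device used in \cite{LSYZ,Siegel}. The tables are stored by the bit extraction technique of \cite{BMM,Yar18}.

\begin{lemma}\label{lem:dnn}
There is a constant $K$, depending only on $c$, such that the following holds for all $m,N\in\N$ with $m<N$ and $X=\{0,\frac1m,\dots,1\}$. To every $x\in[0,1]^n$ one can assign a set $Y(x)\subseteq X^n$ of at most $2n+1$ points $y$ with $\|y-x\|_\infty\le\frac1m$, and to every automaton $H$ with $N$ states a DNN $\Phi$, such that $\cP(\Phi)\le Kn^4N^{c/2}\log N$ and
\begin{equation}\label{eq:sandwich}
\min_{y\in Y(x)}H(y)\le\cR(\Phi)(x)\le\max_{y\in Y(x)}H(y)\qquad\text{for all }x\in[0,1]^n .
\end{equation}
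Both $Y(x)$ and $\Phi$ can be computed in time polynomial in $n$ and $N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dnn}]
We describe $\Phi$ as a program acting on a vector $z\in\R^R$ of registers, which include the inputs. An instruction overwrites one register by $A(z)$ or by $\max\{A(z),0\}$, where $A$ is affine. If every register is represented by its positive and negative part, an instruction becomes a hidden layer of width $2R$. A program with $S\ge1$ instructions thus gives a DNN with $O(R^2S)$ parameters. A continuous piecewise affine function of one variable with $M\ge1$ breakpoints can be applied with $O(M)$ instructions and $O(1)$ auxiliary registers.

We claim that any table $\tau\colon\{0,\dots,\ell^2-1\}\to\{0,1\}$ can be evaluated at integer arguments with $O(\ell)$ instructions and $O(1)$ auxiliary registers. Write the argument as $a\ell+b$ with $0\le a,b<\ell$. Piecewise affine functions with $O(\ell)$ breakpoints produce first $a$, hence $b$, and then $\theta=\sum_{i=0}^{\ell-1}\tau(a\ell+i)3^{-i-1}$. Starting from $r=0$, perform for $i=0,\dots,\ell-1$ the updates
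\[
e\leftarrow\clip(6\theta-1),\qquad
\theta\leftarrow3\theta-e,\qquad
r\leftarrow r+\max\{e-|b-i|,0\}.
\]
At the start of round $i$ we have $3\theta-\tau(a\ell+i)\in[0,\frac12]$, so that $e=\tau(a\ell+i)$. The final value of $r$ is $\tau(a\ell+b)$, which proves the claim.

Number the elements of each $U_I$ by integers in $\{0,\dots,N-1\}$, and encode tuples in base $N$. Then $\tau_I$ consists of $\lceil\log_2N\rceil$ binary tables with at most $N^c$ entries, and $\omega$ is interpolated by a piecewise affine function with at most $N$ breakpoints. Hence a program with $O(n)$ registers and $O(nN^{c/2}\log N)$ instructions computes a function $\tilde H\colon\R^n\to\R$ with $\tilde H(my)=H(y)$ for all $y\in X^n$.

For $t\in[2n+1]$ and $\xi\in[0,1]$ let
\[
q_t(\xi)=\sum_{j=0}^{m-1}\clip\bigl((2n+1)(m\xi-j)-t+1\bigr).
\]
Then $|q_t(\xi)-m\xi|\le1$, and $q_t(\xi)\in\{0,\dots,m\}$ unless the fractional part of $m\xi$ lies in $(\frac{t-1}{2n+1},\frac t{2n+1})$. These intervals are disjoint, so every coordinate of $x$ is exceptional for at most one $t$. Consequently, the point $y^t=\frac1m(q_t(x_1),\dots,q_t(x_n))$ lies in $X^n$ for at least $n+1$ indices $t$. Let $Y(x)$ be the set of these points.

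Our program computes the $2n+1$ numbers $\tilde H(my^t)$ one after the other, sorts them with $O(n^2)$ instructions, and returns their median. At least $n+1$ of them are values of $H$ on $Y(x)$, which implies \eqref{eq:sandwich}. Since $m<N\le N^{c/2}$, the program has $O(n)$ registers and $O(n^2N^{c/2}\log N)$ instructions. All its coefficients are explicit.
\end{proof}

\subsection{An abstract learning result without the curse of dimensionality}
Combining the last two subsections gives a result which makes no reference to compositions.

\begin{prop}\label{prop:abstract}
Let $f\colon[0,1]^n\to\R$ be $B$-Lipschitz, let $\eps\in(0,1]$, let $N,h\in\N$ satisfy $6B/\eps\le N\le2^h$, and put $\delta=\eps/(16nh)$. Assume that $\St_c(f,\delta/3)\le N$. There is a deterministic algorithm which, given $n,B,\eps,N,h$ and an oracle $G$ of precision $\delta/3$, receives at most $3n^2N$ $\eps$-counterexamples, evaluates $G$ at most $24n^3N^{c+1}$ times, and for fixed $c$ runs in time polynomial in $n$ and $N$. With $K$ as in Lemma~\ref{lem:dnn}, each of its proposals satisfies
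\[
\cP(\Phi)\le Kn^4N^{c/2}\log N
\qquad\text{and}\qquad
\sup\nolimits_{[0,1]^n}|\cR(\Phi)-f|\le B+1 .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:abstract}]
Let $m=\lceil4B/\eps\rceil$ and $X=\{0,\frac1m,\dots,1\}$, so that $|X|\le N$. Replacing $f$ by $G$ increases every $\rho_I$ by at most $2\delta/3$, and restricting to the grid does not increase it. Hence $\St_c(G|_{X^n},\delta)\le N$. We run the algorithm of Proposition~\ref{prop:grid} on $G|_{X^n}$ and convert every proposed automaton $H$ into a DNN $\Phi$ by Lemma~\ref{lem:dnn}.

Let $x$ be an $\eps$-counterexample to $\Phi$. By \eqref{eq:sandwich} some $y\in Y(x)$ satisfies $|H(y)-f(x)|>\eps$, and therefore
\[
|H(y)-G(y)|>\eps-\tfrac Bm-\tfrac\delta3>\tfrac\eps2=8nh\delta .
\]
So we find a counterexample to $H$ by evaluating $G$ on $Y(x)$. This adds at most $(2n+1)3n^2N\le9n^3N$ evaluations in total. Finally, \eqref{eq:sandwich} shows that $\cR(\Phi)(x)$ always lies between two values of $G$. Since $f$ varies by at most $B$, the uniform bound follows.
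\end{proof}

\section{Learning specific function classes}\label{sec:specific}

We now show that Proposition~\ref{prop:abstract} applies to $\cC_{c,k}(n,B)$. We then construct the classes of Theorem~\ref{thm:hard} and complete the proofs of the main results.

\subsection{State numbers of composite functions}
Let $f$ be the $\nu$-th component of a composition as in Definition~\ref{def:class}. Let $f_i\colon Q_i\to\R$ be the $\nu$-th component of $g_L\circ\dots\circ g_i$, and let $f_{L+1}(y)=y_\nu$. All these functions are $B$-Lipschitz. The first lemma expresses that each layer passes at most $c-1$ numbers from an initial segment of the variables to the remaining ones.

\begin{lemma}\label{lem:prefix}
Let $i\in[L+1]$ and $0\le j\le d_i$, and write the points of $Q_i$ as $(u,w)$, where $u$ consists of the first $j$ coordinates. There is a map $u\mapsto\sigma(u)$ into a box in $\R^{(c-1)(L+1-i)+1}$ with sides at most $B$ such that for all $u,u',w$ we have
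\[
|f_i(u,w)-f_i(u',w)|\le B^2\|\sigma(u)-\sigma(u')\|_1 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
We use downward induction on $i$. For $i=L+1$ take $\sigma(u)=u_\nu$ if $\nu\le j$, and $\sigma=0$ otherwise. Let $i\le L$. The case $j=0$ is trivial, so let $j\ge1$. We claim that
\[
g_i(u,w)=\bigl(\alpha(u),\beta(\pi(u),w)\bigr),
\]
where $\pi$ maps into a box with sides at most $B$ and of dimension at most $c-1$, and $\beta$ is $B$-Lipschitz in its first argument.

If $g_i$ is a running maximum or product, let $\alpha(u)$ consist of the first $j$ outputs and let $\pi(u)$ be the $j$-th output. If $g_i$ is a parallelization, let $\alpha(u)$ consist of the outputs of the blocks contained in $[j]$. At most one block has variables both in $u$ and in $w$. If there is none, let $\pi=0$. If it has at most $c$ variables, let $\pi(u)$ list those which belong to $u$. Otherwise it is a maximum or a product, and we let $\pi(u)$ be the maximum or product of its variables in $u$. Such a maximum ranges in an interval of length at most $B$, and such a product ranges in $[-1,1]$. This proves the claim.

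Let $\sigma'$ be given by the induction hypothesis for $f_{i+1}$ and the initial segment occupied by $\alpha$. Since $Q_{i+1}$ is a box, it contains the point $(\alpha(u'),\beta(\pi(u),w))$. Comparing both values with the value of $f_{i+1}$ at this point gives
\[
|f_i(u,w)-f_i(u',w)|\le B^2\|\sigma'(\alpha(u))-\sigma'(\alpha(u'))\|_1+B^2\|\pi(u)-\pi(u')\|_1 .
\]
So we may take $\sigma=(\sigma'\circ\alpha,\pi)$, padded with zeros.
\end{proof}

We apply this lemma only to the last $k$ layers. The earlier layers form a forest, and their number does not enter the following bound.

\begin{prop}\label{prop:state}
Let $s=(c-1)k+1$. For all $f\in\cC_{c,k}(n,B)$ and $\delta>0$ we have
\[
\St_c(f,\delta)\le\lceil sB^3/\delta\rceil^s .
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:state}]
Let $e=\max\{L-k,0\}+1$, so that $g_1,\dots,g_{e-1}$ are parallelizations. Put $I_{1,j}=\{j\}$, and for $i<e$ let $I_{i+1,j}$ be the union of the sets $I_{i,j'}$ over all $j'$ in the $j$-th block of $g_i$. For each $i\le e$ the sets $I_{i,1},\dots,I_{i,d_i}$ are consecutive intervals which partition $[n]$, and the $j$-th coordinate of $z^i=(g_{i-1}\circ\dots\circ g_1)(x)$ depends only on the variables in $I_{i,j}$. Let $\cJ$ be the family of the following intervals:
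\begin{enumerate}[label=(\alph*)]
\item $I_{i,j}$ with $i\le e$;
\item $I_{i,j}\cup\dots\cup I_{i,j'}$, where $i<e$ and $\{j,\dots,j'\}$ is an initial part of a maximum or product block of $g_i$;
\item $I_{e,1}\cup\dots\cup I_{e,j}$ with $j\in[d_e]$.
\end{enumerate}

For each $I\in\cJ$ there is a map $\sigma$ from $[0,1]^I$ into a box in $\R^s$ with sides at most $B$ such that $\rho_I(u,u')\le B^2\|\sigma(u)-\sigma(u')\|_1$. In case~(a) take $\sigma=z^i_j$ and use that $f_i$ is $B$-Lipschitz. In case~(b) take the maximum or product of $z^i_j,\dots,z^i_{j'}$. Changing the variables in $I$ then affects only one coordinate of $z^{i+1}$, by no more than the change in $\sigma$. In case~(c) apply Lemma~\ref{lem:prefix} with $i=e$ to $(z^e_1,\dots,z^e_j)$, noting that $L+1-e\le k$. Cutting the box into $N=\lceil sB^3/\delta\rceil^s$ pieces with sides at most $\delta/(sB^2)$ shows that every $I\in\cJ$ is $(N,\delta)$-compressible.

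Since $[n]\in\cJ$, it remains to show that every $I\in\cJ$ with $|I|\ge2$ is the disjoint union of between $2$ and $c$ members of $\cJ$. If $I$ is a union of type~(b) or~(c) with at least two terms, split off the last term. Otherwise $I=I_{i,j}$, and we choose $i$ minimal. Then $i\ge2$, and the $j$-th block of $g_{i-1}$ has at least two variables. It is not a maximum or product block, as that case has been treated. So it has at most $c$ variables, and their intervals give the required partition.
\end{proof}

\subsection{Classes which cannot be learned efficiently}\label{sec:hard}
By \emph{pseudorandom functions} we mean random functions $\phi\colon\{-1,1\}^m\to\{-1,1\}$, $m\in\N$, computed by circuits of polynomial size with two inputs per gate, which no randomized polynomial-time algorithm with oracle access distinguishes from uniformly random functions with non-negligible advantage. They exist if one-way functions exist~\cite{GGM,HILL}. Under the decisional Diffie--Hellman assumption the circuits can be taken of depth $O(\log m)$~\cite{NR}. Their use against learning algorithms is standard, and we record the form we need (cf.~\cite{CGKM,GGM}).

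\begin{lemma}\label{lem:prf}
Assign to each outcome $\phi$ of a pseudorandom function a function $f_\phi$ on $[0,1]^{n(m)}$. Assume that a single polynomial-time algorithm evaluates $f_\phi$ at rational points given oracle access to $\phi$. Assume also that $f_\phi(\iota(y))=\phi(y)/2$ for a polynomial-time computable map $\iota\colon\{-1,1\}^m\to\{0,1\}^{n(m)}$ which does not depend on $\phi$. Then the classes $\{f_\phi\}$ are not efficiently learnable.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prf}]
Suppose a learner exists, and let $\mu$ be the image of the uniform distribution under $\iota$. Given an oracle $\phi$, simulate the learner within its time bound to obtain $H$. Then draw a fresh uniform $y$ and accept if $H(\iota(y))\phi(y)>0$. A pseudorandom $\phi$ is accepted with probability at least $\frac9{16}$. A uniformly random $\phi$ is accepted with probability at most $\frac12+o(1)$, since $y$ has been queried before only with exponentially small probability. This is a contradiction.
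\end{proof}

For $b\colon\{-1,1\}^r\to\{-1,0,1\}$ and $z\in\R^r$ we put
\[
b^\sharp(z)=b(\sgn z)\min\nolimits_{i\in[r]}|z_i|,
\]
with $\sgn0=1$. This function is continuous and $1$-Lipschitz on each closed orthant, hence $1$-Lipschitz on $\R^r$. For $r=2$ it equals $\sum_{a\in\{-1,1\}^2}b(a)\max\{0,\min\{a_1z_1,a_2z_2\}\}$ and is thus realized by a DNN of bounded size. The next lemma uses running maxima to copy values.

\begin{lemma}\label{lem:circuit}
Let $\phi\colon\{-1,1\}^m\to\{-1,1\}$ be computed by a circuit with $S$ gates. For every $n$ exceeding a fixed polynomial in $m+S$, the function $x\mapsto\phi^\sharp(x_1-\frac12,\dots,x_m-\frac12)$ on $[0,1]^n$ is a composition of polynomially many (in $n$) $1$-Lipschitz maps between boxes with sides at most $n+1$. Each of them is a running maximum or a parallelization of functions of at most two variables which are realized by DNNs of bounded size.
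\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
The first layer produces the vector $(x_1-\frac12,\dots,x_m-\frac12,\frac12,\dots,\frac12)$. We call its first $m$ entries active and the others spare. Two operations are available on such vectors $z$, whose entries lie in $[-\frac12,\frac12]$.

First, two adjacent entries can be replaced by their image under $b^\sharp$, for any gate $b\colon\{-1,1\}^2\to\{-1,1\}$. Second, an active entry can be duplicated at the expense of one spare entry. For this it suffices to copy $z_j$ onto position $j+1$, since we can apply such copies from right to left to shift the later active entries. To make the copy, replace $z_i$ by $z_i+i$ for $i\ne j+1$, and replace $z_{j+1}$ by $0$. The entries $z_i+i$ lie in $[0,n+1]$ and are nondecreasing. Hence the running maximum changes only position $j+1$, which becomes $z_j+j$. Now subtract the offsets and clip to $[-\frac12,\frac12]$.

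Both operations preserve the smallest modulus of an entry. If it is positive, they act on the signs as the corresponding Boolean operations. Adjacent active signs can be exchanged by the usual crossover
\[
(a,a')\to(a,a,a',a')\to(a,aa',a')\to(a,aa',aa',a')\to(a',a).
\]
We can therefore evaluate the circuit gate by gate, by duplicating the arguments, moving the copies next to each other, and applying the gate. Afterwards we move the result to the front. The number of spare entries consumed is polynomial in $m+S$. Finally we merge all other entries into the first one with the gate $(a,a')\mapsto a$. The remaining entry has the required sign and modulus.
\end{proof}

The second construction rests on the randomized fingerprinting of equality from communication complexity; see~\cite{KN}.

\begin{lemma}\label{lem:rank}
Let $m,D\in\N$ and $n=2^Dm$. There is a $2$-tree $T$ with the following property. Let $\phi\colon\{-1,1\}^m\to\{-1,1\}$ be computed by a circuit of depth at most $D$. Define $b$ on $\{-1,1\}^n$ by $b(y,\dots,y)=\phi(y)$ and by $b=0$ at all other points. Then for every $\delta\in(0,1]$ the function $b^\sharp$ is within $2\delta$, uniformly on $[-\frac12,\frac12]^n$, of a function whose rank at each node of $T$ is at most $14n\delta^{-3}$.
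\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $T$ be the complete binary tree of depth $D$ with each leaf replaced by a fixed binary tree with $m$ leaves. Unfold the circuit into a formula on the upper part of $T$, and let each lower tree select the required variable by means of gates which return one of their arguments. This gives a formula $\psi$ on $T$ which reads each of its $n$ variables once and satisfies $\psi(y,\dots,y)=\phi(y)$. If $E$ is the indicator function of the subgroup $\{(y,\dots,y)\}$ of $\{-1,1\}^n$, then $b^\sharp(z)=E(\sgn z)\psi^\sharp(z)$.

The function $E$ is the average of the characters which are trivial on this subgroup. Draw $R=\lceil2(n+2)\delta^{-2}\rceil\le7n\delta^{-2}$ of them independently. By Hoeffding's inequality, their average differs from $E$ by more than $\delta$ at some point with probability at most $2^{n+1}e^{-R\delta^2/2}<1$. Characters are products of coordinates. Hence $E(\sgn z)$ is within $\delta$ of a function which is bounded by $1$ and has rank at most $R$ at every interval.

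The function $\psi^\sharp$ is computed on $T$ by replacing each gate $g$ by $g^\sharp$. Rounding every $z_i$ towards zero to a multiple of $\delta$ changes it by at most $\delta$. The resulting function depends on the variables in a node only through the value at that node, which is one of at most $2/\delta$ numbers. So its rank there is at most $2/\delta$. The product of the two approximations has the claimed properties.
\end{proof}

\subsection{Proof of the main results}
The first theorem follows by choosing the parameters in Proposition~\ref{prop:abstract}.

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Choose $\kappa\in\N$, depending only on $s$, with $\kappa\ge s(\log_2(98s\kappa)+4)$. Put
\[
h=\kappa\lceil\lambda\rceil,\qquad
\delta=\frac{\eps}{16nh},\qquad
N=\Bigl\lceil\frac{48snhB^3}{\eps}\Bigr\rceil^s .
\]
Then $N\ge6B/\eps$, and Proposition~\ref{prop:state} gives $\St_c(f,\delta/3)\le N$. Since $\lambda\ge1$, we have $h\le2\kappa\lambda$ and
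\[
\log_2N\le s\bigl(\log_2(98s\kappa)+\log_2\lambda+3\lambda\bigr)\le\kappa\lambda\le h .
\]
For $K\ge96\kappa$ the oracle has precision $\delta/3$. As $f$ is $B$-Lipschitz, Proposition~\ref{prop:abstract} applies. The claimed bounds follow from $N\le(98s\kappa)^s\Lambda$.
\end{proof}

The second theorem is obtained by Angluin's replacement of counterexamples by random tests~\cite{Angluin}.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Run the above algorithm with accuracy $\eps/2$. This changes $\lambda$ and $\Lambda$ only by bounded factors, and for large $K$ the oracle $G$ has the required precision, which is at most $\eps/4$. Let $M$ be the bound on the number of counterexamples. For each proposal $\Phi$ draw $S=\lceil\eta^{-1}\ln((M+1)/\gamma)\rceil$ fresh points from $\mu$. If one of them satisfies $|\cR(\Phi)(x)-G(x)|>\frac34\eps$, it is an $\eps/2$-counterexample and we pass it on. Otherwise we return $\Phi$.

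There are at most $M+1$ proposals. Every point with $|\cR(\Phi)(x)-f(x)|>\eps$ triggers the test. Hence a proposal with $\mu(|\cR(\Phi)-f|>\eps)>\eta$ is returned with conditional probability at most $(1-\eta)^S\le\gamma/(M+1)$. A union bound gives the first estimate. The second follows from it and the bound $|\cR(\Phi)-f|\le B+1$ in Proposition~\ref{prop:abstract}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For~(i) let $f_\phi$ be the function in Lemma~\ref{lem:circuit}, with $n(m)$ a sufficiently large polynomial. Every layer, and hence $f_\phi$, is realized by a DNN of polynomial size. For~(ii) let $f_\phi(x)=b^\sharp(x_1-\frac12,\dots,x_n-\frac12)$ with $b$ as in Lemma~\ref{lem:rank} and $D=O(\log m)$, and apply that lemma with $\delta/2$ in place of $\delta$. In both cases a value of $f_\phi$ can be computed with one call to $\phi$. Let $\iota(y)$ be the vector $((y_i+1)/2)_{i\in[m]}$, padded with zeros in case~(i) and repeated $2^D$ times in case~(ii). Lemma~\ref{lem:prf} now gives the claim.
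\end{proof}

\begin{remark}\label{rem:limits}
The class $\cC_{c,0}(c,2)$ contains all $1$-Lipschitz functions on $[0,1]^c$. Among them are the sums of $\lfloor1/(4\eps)\rfloor^c$ disjoint bumps of height $2\eps$ with arbitrary signs. An adversary needs to fix only one sign per evaluation or counterexample, so at least that many of these are necessary in total. Furthermore, our DNNs can be padded to an architecture which does not depend on $f$, and Yarotsky~\cite[Theorem~4]{Yar17} showed that an architecture which approximates all bounded $1$-Lipschitz functions on $[0,1]^c$ within $\eps$ has $\Omega(\eps^{-c/2})$ parameters.

The functions $x\mapsto\min_i\max\{a_i(x_i-\frac12),0\}$, $a\in\{-1,1\}^n$, lie in $\cC_{2,0}(n,2)$, have maximum $\frac12$, and are nonzero on disjoint sets. Without counterexamples, a deterministic algorithm with fewer than $2^n$ evaluations cannot distinguish all of them from zero, and so cannot guarantee a uniform error below $\frac14$. This is the familiar argument for rank-one tensors~\cite{NovakRudolf}.

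We have not determined whether the exponent $c+1$ for the evaluations can be lowered to $c$ when $k=0$. We also leave open the case of a bounded number of running maxima and products at arbitrary positions of a long composition, which lies between Theorem~\ref{thm:pac} and Theorem~\ref{thm:hard}(i).
\end{remark}

\end{document}
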